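# Partition-Merge: A Short Proof for Inference and Modularity Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Partition-Merge algorithm of Blondel, Jung, Kohli and Shah cuts a graph into small random pieces, solves an optimization problem on each piece, and combines the answers. Their main theorem says that on graphs of polynomial growth this loses only a small fraction of the optimum, both for MAP inference and for modularity. This note gives a short, self-contained proof for the same algorithm and parameters. One coin toss controls whether an edge is cut, and one inequality turns this into a guarantee for both problems. The resulting MAP bound is slightly stronger than the original. We also identify the conventions on which the modularity statement depends. Read literally, it fails for some small graphs, and we prove it for all sufficiently large ones.

## 1. Introduction

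A natural way to distribute a computation on a large graph is to break the graph into small pieces and ignore the edges between them. Blondel, Jung, Kohli and Shah [1] showed that polynomial growth is enough to make this nearly lossless. Our purpose is to give a simpler explanation of their result.

**Summary of results.** Fix an optimal solution and restrict it to each piece. The only positive terms of the objective that disappear belong to cut edges, and each edge is cut with probability at most $2\varepsilon$. The expected loss is therefore at most $2\varepsilon W$, where $W$ is the sum of the positive edge terms of that solution. For MAP, $W$ is at most the optimum. For modularity, $W$ splits among a bounded number of matchings, each of which is itself a clustering.

### Related work and our contributions

The closest earlier proof is that of [1], which develops the analysis of Jung and Shah [2]. Numbering and comparisons below refer to the arXiv version of [1]. There, the probability of cutting an edge is bounded by a three-case induction over finite metric spaces. We instead look at the first moment a growing ball touches the edge. This is the standard memorylessness argument for low-diameter decompositions, going back to Linial and Saks [3] and Bartal [4]. See also [5] for random ball carving under polynomial growth.

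**MAP inference.** The proof in [1] charges each cut edge the full range of its log-potential. It then uses Vizing's theorem and a degree bound to construct an assignment that pays for these charges. We charge the edge only its value in the optimal assignment, which removes that whole step. This way of charging is Baker's [6]. It was applied to nonnegative pairwise potentials by Wang [7] and to Max-CSPs by Romero, Wrochna and Živný [8].

**Modularity optimization.** In [1], modularity has its own decomposition lemma and a numerical lower bound on the optimum, obtained from one large matching. We use the same decomposition inequality as for MAP. We keep the idea of using matchings as clusterings, but use it to compare the loss directly with the optimum. Our supplementary estimate for large graphs is the usual one for partitions into parts of small volume, as in [9].

The individual devices are thus known. The contribution is a single short argument for the entire theorem, with its original constants. No outside result is used.

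**Organization.** Sections 2 and 3 recall the problems and the algorithm. Section 4 states the results, Sections 5 and 6 prove them, and Section 7 concludes.

## 2. Setup

**Graphs.** Let $G=(V,E)$ be a finite simple graph with $m$ edges, adjacency matrix $A$, degrees $d_i$ and maximum degree $\Delta$. Write $\mathbf B(v,r)$ for the ball of radius $r$ about $v$ in the metric of $G$. Balls may be taken open throughout or closed throughout. The graph has *polynomial growth* with constants $C,\rho\ge1$ if
$$|\mathbf B(v,r)|\le Cr^\rho\qquad\text{for all } v\in V \text{ and integers } r\ge1 .$$

**Pairwise graphical model and MAP.** For a finite alphabet $\Sigma$, the MAP problem is to maximize
$$\mathcal H(x)=\sum_{i\in V}\ln\phi_i(x_i)+\sum_{ij\in E}\ln\psi_{ij}(x_i,x_j),\qquad x\in\Sigma^V .$$
All log-potentials are nonnegative, as in [2] and in the proof of [1, Lemma 2]. Rescaling the potentials achieves this without changing the model. Some such normalization is necessary, since a multiplicative guarantee is impossible when the optimum is negative.

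**Clustering and modularity.** Suppose $m\ge1$, and put $w_{ij}=A_{ij}-d_id_j/2m$. A clustering is a labelling $\chi$ of $V$. Modularity can be summed without or with its diagonal terms:
$$\mathcal Q(\chi)=\sum_{i<j}w_{ij}\mathbf 1_{\{\chi_i=\chi_j\}},\qquad
\mathcal M(\chi)=\frac1{2m}\sum_{i,j}w_{ij}\mathbf 1_{\{\chi_i=\chi_j\}} .$$
The definition displayed in [1] is $\mathcal M$, whereas its proofs compute with $\mathcal Q/2m$ (see Section 4.3). We treat both. They have the same maximizers, because
$$m\mathcal M=\mathcal Q-T,\qquad T=\frac1{4m}\sum_i d_i^2\le\frac\Delta2 . \tag{1}$$

**A common form.** Each of $\mathcal H,\mathcal Q,\mathcal M$ is a sum of node and pair terms,
$$F(y)=\sum_i f_i(y_i)+\sum_{i<j}f_{ij}(y_i,y_j),$$
with $f_{ij}\le0$ whenever $ij\notin E$. For $S\subseteq V$, let $F_S$ be the sum of the terms whose indices all lie in $S$. For modularity, $F_S$ retains the degrees and edge count of $G$, as in [1, Lemma 6]. We write $F^*=\max F$ and $t^+=\max(t,0)$.

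## 3. Partition-Merge Algorithm

The algorithm of [1] has parameters $\varepsilon\in(0,1)$ and $K\ge1$. Let $L=\lfloor K\rfloor$.

**Step 1. Partition.** Go through the nodes in any fixed order, skipping those already assigned to a piece. At an unassigned node $v$, start with $r=1$. While $r<L$, toss a fresh coin: stop with probability $\varepsilon$, and otherwise increase $r$ by one. The unassigned nodes of the final ball $\mathbf B(v,r)$ form a new piece. The final radius has the truncated geometric law used in [1].

Call the pieces $V_1,\dots,V_p$, and let $\mathcal B$ be the set of edges joining different pieces.

**Step 2. Merge.** Run an algorithm $\mathcal A$ on each piece and combine the answers into a labelling $\hat y$. For clustering, different pieces use different labels. We say that $\mathcal A$ is *$\alpha$-approximate on the pieces*, where $\alpha\ge1$, if
$$F_{V_k}(\hat y)\ge\frac1\alpha\max_y F_{V_k}(y)\qquad\text{for every }k. \tag{2}$$

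Under polynomial growth, each piece has at most $\tilde K=CK^\rho$ nodes. In the notation of [1], an exact solver has $\alpha=1$ and an $\alpha(n)$-approximation has $\alpha=\alpha(\tilde K)$.

## 4. Main results

### 4.1 Graphs with polynomial growth

**Theorem 1.** *Let $G$ have polynomial growth with constants $C,\rho\ge1$, and let $\delta\in(0,1)$. Set*
$$\varepsilon=\begin{cases}\dfrac{\delta}{2C2^\rho}&\text{for MAP},\\[2mm] \dfrac{\delta}{4(2C-1)}&\text{for modularity},\end{cases}
\qquad
K=\frac{8\rho}{\varepsilon}\log\frac{8\rho}{\varepsilon}+\frac4\varepsilon\log\frac C\varepsilon+2 .$$
*If $\mathcal A$ is $\alpha$-approximate on the pieces, then*
$$\frac{1-\delta}{\alpha}\,F^*\le\mathbb E[F(\hat y)]\le F^*$$
*in each of the following cases:*

- *(i) $F=\mathcal H$;*
- *(ii) $F=\mathcal Q$ and $\Delta\le C$;*
- *(iii) $F=\mathcal M$, $\Delta\le C$ and $m\ge\frac52C^2$;*
- *(iv) $F=\mathcal M$ and $m\ge\tilde K^2$.*

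With closed balls, $\Delta\le C$ is automatic.

### 4.2 General graphs

The same argument gives the bounds for arbitrary graphs. Let $\psi^U_e$ and $\psi^L_e$ be the maximum and minimum of $\ln\psi_e$.

**Theorem 2.** *For any graph and any partition, (2) implies, for the respective objectives,*
$$\alpha\mathcal H(\hat y)\ge\mathcal H^*-\sum_{e\in\mathcal B}(\psi_e^U-\psi_e^L),\qquad
\alpha\mathcal Q(\hat y)\ge\mathcal Q^*-|\mathcal B|,\qquad
\alpha\mathcal M(\hat y)\ge\mathcal M^*-\frac{|\mathcal B|}{m}.$$

### 4.3 Discussion of results

**Comparison with the original theorem.** Taking $\alpha=1$ gives part (a) of [1, Theorem 1], and taking $\alpha=\alpha(\tilde K)$ gives part (b). For MAP, our factor $(1-\delta)/\alpha$ is at least the original $1/\alpha-\delta$.

The modularity proof in [1, Lemmas 5 and 6] gives singleton clusters value zero and counts each edge once, so it concerns $\mathcal Q/2m$. It also uses $\Delta\le C$, and its final step assumes $m\ge C^2$. Cases (i) and (ii) therefore contain the whole theorem under the conventions of its original proof, with the assumption $m\ge C^2$ removed. Cases (iii) and (iv) are additions that handle the diagonal terms.

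**The statement for $\mathcal M$ needs a condition on $m$.** For an integer $C\ge2$, consider the complete bipartite graph with $C$ nodes on each side. It has $\Delta=C$ and $m=C^2$, and satisfies the open-ball growth bound with $\rho=1$. A cluster with $a$ nodes on one side and $b$ on the other contributes $-(a-b)^2/4C^2$ to $\mathcal M$. Hence $\mathcal M^*=0$, as is well known (see [9]).

With probability $\varepsilon$ the first radius is $1$. The first piece is then unbalanced, so one of its clusters is too. Thus $\mathbb E[\mathcal M(\hat y)]<0=(1-\delta)\mathcal M^*$, even with an exact solver. The unrestricted statement for $\mathcal M$ is therefore false, and the threshold in (iii) is optimal up to the factor $5/2$. We do not determine the exact threshold. By (iv), for given $C,\rho,\delta$ there are only finitely many exceptions, ignoring isolated nodes.

**Two smaller points.**

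- If growth is defined by open balls but the algorithm uses closed ones, the piece size $\tilde K$ should be $C(K+1)^\rho$. The proofs below cover this reading too.
- A piece can have a negative optimum for $\mathcal M$. Then (2), which is also the hypothesis used in [1], is attainable only with $\alpha=1$. One can instead let $\mathcal A$ approximate $\mathcal Q$, whose local optima are nonnegative. For $\Delta\le C$, case (ii) and (1) give $\mathbb E[\mathcal M(\hat y)]\ge(1-\delta)\mathcal M^*/\alpha-C/2m$.

## 5. Proofs of Theorems 1, 2: MAP inference

The two lemmas in this section serve all three objectives.

**Bound on the cut probability.** The first is proved at the end of the section.

**Lemma 1.** *With the graph and parameters of Theorem 1, every edge $e$ satisfies $\mathbb P(e\in\mathcal B)\le2\varepsilon$.*

**Decomposition of the objective.** For $e=ij$, abbreviate $f_{ij}(y_i,y_j)$ to $f_e(y)$.

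**Lemma 2.** *If (2) holds, then for every labelling $y$,*
$$\alpha F(\hat y)\ \ge\ \sum_kF_{V_k}(y)\ \ge\ F(y)-\sum_{e\in\mathcal B}f_e(y)^+ .$$

*Proof.* At $\hat y$, the terms joining different pieces are nonnegative for MAP and zero for modularity. So $F(\hat y)\ge\sum_kF_{V_k}(\hat y)$, and (2) gives the first inequality. At $y$, a term joining different pieces can be positive only if it belongs to an edge, and that edge is in $\mathcal B$. This gives the second. ∎

Fix an optimal labelling $y^*$ before the partition is drawn. The two lemmas give
$$\alpha\,\mathbb E[F(\hat y)]\ge F^*-2\varepsilon W,\qquad W=\sum_{e\in E}f_e(y^*)^+ . \tag{3}$$
The upper bound in Theorem 1 is trivial, so it suffices to check that $2\varepsilon W\le\delta F^*$.

**Completing the proof of Theorem 1(i).** All terms of $\mathcal H$ are nonnegative, so $W\le\mathcal H^*$. Also $2\varepsilon\le\delta$. ∎

**Completing the proof of Theorem 2 for MAP.** Subtract $\psi_e^L$ from the log-potential of each $e\in\mathcal B$, a total of $c\ge0$. All terms remain nonnegative, and the local problems are unchanged. Lemma 2 gives
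$$\alpha(\mathcal H(\hat y)-c)\ge\mathcal H^*-c-\sum_{e\in\mathcal B}(\psi^U_e-\psi^L_e),$$
and the claim follows from $\alpha c\ge c$. ∎

**Proof of Lemma 1.** Let $e=ij$. Watch Step 1 until the first moment at which a growing ball $\mathbf B(v,r)$ contains $i$ or $j$. Both are still unassigned at that moment.

If $r<L$, the next coin enlarges the ball with probability $1-\varepsilon$. The ball then contains both ends, and $e$ is not cut.

If $r=L$, then $v\in\mathbf B(i,L)\cup\mathbf B(j,L)$. This set has at most $2C(K+1)^\rho$ nodes, and each grows a ball to radius $L$ with probability at most $(1-\varepsilon)^{L-1}\le\exp(-\varepsilon(K-2))$.

Writing $s=\varepsilon(K-2)/2$, we obtain
$$\mathbb P(e\in\mathcal B)\le\varepsilon+2C(K+1)^\rho\exp(-2s). \tag{4}$$
Apply $t\le\exp(t-1)$ with $t=\varepsilon(K+1)/2\rho$. Since $\varepsilon\le1/4$ and $\rho\ge1$,
$$\Big(\frac{\varepsilon(K+1)}{2\rho}\Big)^{\rho}\le\exp\Big(s+\frac{3\varepsilon}2-\rho\Big)\le\exp(s).$$
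By the definition of $K$,
$$\frac{2C}{\varepsilon}\Big(\frac{2\rho}{\varepsilon}\Big)^{\rho}\le\Big(\frac C\varepsilon\Big)^2\Big(\frac{8\rho}\varepsilon\Big)^{4\rho}=\exp(s).$$
Multiplying these two inequalities shows that the last term of (4) is at most $\varepsilon$. ∎

## 6. Proofs of Theorems 1, 2: Modularity optimization

**Completing the proof of Theorem 1(ii).** Each edge meets at most $2\Delta-2$ others, so greedy colouring splits the edges with $w_e>0$ into at most $2C-1$ matchings. A matching, with all other nodes left as singletons, is a clustering whose $\mathcal Q$-value is its weight. Therefore
$$W\le\sum_{e\in E}w_e^+\le(2C-1)\,\mathcal Q^* . \tag{5}$$
Hence $2\varepsilon W\le\frac\delta2\mathcal Q^*$, and (3) finishes the proof. ∎

This completes the theorem under the conventions of its original proof. It remains to account for the diagonal terms.

**Completing the proof of Theorem 1(iii).** We have $\sum_{e\in E}w_e\ge m-C^2/2\ge2C^2$, so (5) gives $\mathcal Q^*\ge C\ge2T$. By (1), $m\mathcal M^*\ge\mathcal Q^*/2$. The pair terms of $\mathcal M$ are those of $\mathcal Q$ divided by $m$. Thus, for $F=\mathcal M$,
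$$2\varepsilon W\le\frac{\delta\mathcal Q^*}{2m}\le\delta\mathcal M^* ,$$
and (3) applies. ∎

**Completing the proof of Theorem 1(iv).** Let $D_k\le\tilde K\Delta$ be the degree sum of $V_k$, so that $\sum_kD_k=2m$. The first inequality of Lemma 2, with $y$ constant, gives
$$\alpha\mathcal M(\hat y)\ge1-\frac{|\mathcal B|}m-\sum_k\Big(\frac{D_k}{2m}\Big)^2\ge1-\frac{|\mathcal B|}m-\frac{\tilde K\Delta}{2m}.$$
By Lemma 1, $\mathbb E|\mathcal B|/m\le2\varepsilon\le\delta/2$. Since $K\ge2/\delta$, we have $\Delta\le C2^\rho\le\delta\tilde K$, so $\tilde K\Delta/2m\le\delta/2$ as well. Hence $\alpha\,\mathbb E[\mathcal M(\hat y)]\ge1-\delta$, which suffices because $\mathcal M^*\le1$. ∎

**Completing the proof of Theorem 2.** Apply Lemma 2 to $y^*$ and use $w_e\le1$. ∎

## 7. Conclusion

The guarantee for Partition-Merge follows from comparing the output with one fixed optimal solution. Polynomial growth keeps the pieces small and makes the cap on the radii harmless. After that, the two applications differ only in how the positive edge weight of the optimal solution is bounded: by nonnegativity for MAP, and by splitting into matchings for modularity.
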